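\documentclass[aip,jcp,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbf{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\T}{{\mathrm{T}}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\convdist}{\overset{\rm d}{\to}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{An exact error identity yields the central limit theorem for eigenvector umbrella sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The eigenvector method for umbrella sampling (EMUS) weights a collection of biased simulations by the invariant vector of an estimated stochastic matrix. Thiede, Van Koten, Weare, and Dinner proved a central limit theorem for the method by differentiating this vector with respect to the matrix and applying the delta method. Here, we prove the same theorem without differentiating the eigenvector. After one linear equation is solved, a one-line calculation shows that the error of EMUS is exactly a weighted sum of the errors in the window means of a single function. The same calculation shows that the weights converge, and Slutsky's lemma then gives the theorem. The argument covers both ensemble averages and free energy differences, and it produces the explicit asymptotic variance at no extra cost.
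\end{abstract}

\maketitle

\section{Introduction}

A free energy obtained by simulation is of limited use without an error bar. In umbrella sampling,\cite{torrie} one runs a separate biased simulation in each of several windows and then forms a weighted combination of the results. The weights are estimated from the same data as the averages that they multiply. Their errors must therefore be accounted for, together with the correlations between the two kinds of error.

The best known ways of finding the weights require solving nonlinear equations.\cite{kumar,shirts} Thiede, Van Koten, Weare, and Dinner\cite{emus} obtained them instead from an eigenproblem, and they named the resulting scheme EMUS. Their main theorem (Theorem~VII.4 of Ref.~\onlinecite{emus}) is a central limit theorem (CLT) whose variance has one term for each window. Its proof applies the delta method, and it takes from an earlier paper\cite{sharp} the essential fact that the invariant vector is a differentiable function of the matrix. Evaluating the variance requires a further result, the derivative formula of Golub and Meyer.\cite{golub} The fuller treatment by Dinner {\it et al.}\cite{strat} follows the same route, and Papaspiliopoulos {\it et al.}\cite{functional} build on it. More recently, Lee {\it et al.}\cite{lee} obtained finite-sample bounds by estimating the errors in the weights and in the window averages separately.

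In the present paper, we treat these two errors together, and we find that their combined effect has an exact expression from which the CLT can be read off. The devices involved are classical. Comparing two Markov chains through the Poisson equation of one of them goes back to Schweitzer,\cite{schweitzer} and the outcome is known in control theory as the performance difference formula.\cite{cao} Fan and Glynn\cite{fan} use the same comparison in their limit theory for chains driven by an empirical noise distribution. Our way of centering a ratio comes from survey sampling.\cite{cochran} What we contribute is the observation that these devices together replace all of the eigenvector calculus in the analysis of EMUS.

We define the estimator in Section~\ref{sec:background} and derive the error identity in Section~\ref{sec:identity}. In Section~\ref{sec:analysis}, we prove the CLT, interpret its variance, and compare the argument with earlier ones. Section~\ref{sec:conclusions} contains concluding remarks.

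\section{Background on EMUS}\label{sec:background}

Let $\avg{g}$ denote the average of $g$ over a probability distribution $\pi$. Fix bias functions $\psi_1,\dots,\psi_L\ge0$ with $0<\avg{\psi_i}<\infty$ and $\sum_k\psi_k>0$. Window $i$ has distribution $\pi_i\propto\psi_i\pi$, so its averages are $\avg{g}_i=\avg{g\psi_i}/\avg{\psi_i}$. Set
\[
g^*=\frac{g}{\sum_k\psi_k},\qquad
z_i=\frac{\avg{\psi_i}}{\sum_k\avg{\psi_k}},\qquad
F_{ij}=\avg{\psi_j^*}_i .
\]
Then $z$ is a probability vector, $F$ is a stochastic matrix, and
\begin{equation}\label{eq:combine}
\sum_i z_i\avg{g^*}_i=\frac{\avg{g}}{\sum_k\avg{\psi_k}} .
\end{equation}
The choice $g=\psi_j$ gives $z^\T F=z^\T$.

Given integrable functions $g_1$ and $g_2$ with $\avg{g_2}\ne0$, put $a_i=\avg{g_1^*}_i$ and $b_i=\avg{g_2^*}_i$. We collect the exact window averages in $v=(v_1,\dots,v_L)$, where
\[
v_i=(F_{i1},\dots,F_{iL},a_i,b_i)\in\Real^{L+2}.
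\]
By \eqref{eq:combine}, $z\cdot b\neq0$ and
\begin{equation}\label{eq:R}
R\equiv\frac{z\cdot a}{z\cdot b}=\frac{\avg{g_1}}{\avg{g_2}} .
\end{equation}
The quantity to be computed is $B(v)=\phi(R)$. For an ensemble average, $g_2=1$ and $\phi(r)=r$. For a free energy difference, $g_1$ and $g_2$ are the indicators of two states of positive probability, and $\phi(r)=-k_BT\ln r$. The latter $\phi$ also gives the free energy of window $k$, on taking $g_1=\psi_k$ and $g_2=\sum_j\psi_j$.

EMUS replaces each average in $v_i$ by a mean over $N_i$ points of a trajectory that samples $\pi_i$. We mark these means with bars, so that $\bar v_i=(\bar F_{i1},\dots,\bar F_{iL},\bar a_i,\bar b_i)$. The matrix $\bar F$ is again stochastic. The estimator is
\begin{equation}\label{eq:estimator}
B(\bar v)=\phi(\bar R),\qquad
\bar R=\frac{\bar z\cdot\bar a}{\bar z\cdot\bar b},
\end{equation}
where $\bar z$ is a probability vector with $\bar z^\T\bar F=\bar z^\T$.

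Such a vector always exists. Indeed, $I-\bar F$ annihilates the vector of ones, $\one$, so $y^\T\bar F=y^\T$ for some $y\ne0$. Entrywise, $|y|^\T\bar F\ge|y|^\T$, and the two sides have the same sum, so they are equal and we may normalize $|y|$. If there are several choices of $\bar z$, any measurable selection will do. If the ratio or the logarithm in \eqref{eq:estimator} is undefined, $B(\bar v)$ may be given any value.

\section{An Exact Identity for the Error}\label{sec:identity}

This section involves no randomness. We suppose that $F$ is irreducible, meaning that for every nonempty proper set $A$ of indices, $F_{ij}>0$ for some $i\in A$ and $j\notin A$.

\subsection{The Poisson Equation}

Irreducibility enters only through the following textbook fact.

\begin{lemma}\label{lem:poisson}
If $z\cdot f=0$, then $u-Fu=f$ has a solution $u\in\Real^L$.
\end{lemma}

\begin{proof}
Suppose that $Fy=y$, and let $A$ be the set of indices at which $y$ is largest. For $i\in A$, the sum $\sum_jF_{ij}(y_i-y_j)$ is zero and has nonnegative terms, so $F_{ij}=0$ for all $j\notin A$. By irreducibility, $y$ is constant. The range of $I-F$ therefore has dimension $L-1$. It lies in the hyperplane $z^\perp$ because $z^\T F=z^\T$, so it equals $z^\perp$.
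\end{proof}

By \eqref{eq:R}, $z\cdot(a-Rb)=0$. We can thus fix a vector $u$, and with it a vector $c\in\Real^{L+2}$, such that
\begin{equation}\label{eq:c}
u-Fu=a-Rb,\qquad c=(u_1,\dots,u_L,1,-R).
\end{equation}
Row $i$ of the first equation says that $c\cdot v_i=u_i$.

\subsection{The Identity}

\begin{lemma}\label{lem:identity}
Whenever $\bar z\cdot\bar b\ne0$,
\begin{equation}\label{eq:identity}
\bar R-R=\frac{1}{\bar z\cdot\bar b}\sum_{i=1}^L\bar z_i\;c\cdot(\bar v_i-v_i).
\end{equation}
Moreover, $\bar z\to z$ as $\bar F\to F$.
\end{lemma}

\begin{proof}
Because $c\cdot v_i=u_i$ and $\bar z^\T\bar F=\bar z^\T$, the sum in \eqref{eq:identity} equals
\begin{equation}\label{eq:cancel}
\bar z\cdot(\bar Fu+\bar a-R\bar b-u)=\bar z\cdot\bar a-R\,\bar z\cdot\bar b .
\end{equation}
This proves \eqref{eq:identity}.

For the second claim, let $e_k$ be the $k$-th coordinate vector, and use Lemma~\ref{lem:poisson} to solve $u^k-Fu^k=e_k-z_k\one$. The same cancellation gives
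\[
\bar z_k-z_k=\bar z\cdot(u^k-Fu^k)=\bar z\cdot(\bar F-F)u^k .
\]
The right side tends to zero, since $u^k$ is fixed and $\bar z$ is a probability vector.
\end{proof}

\section{Analysis of the Asymptotic Error}\label{sec:analysis}

\subsection{The Central Limit Theorem}

Our hypotheses are Assumptions~VII.1 and~VII.3 of Ref.~\onlinecite{emus}. We make explicit that $\kappa_i>0$, which the variance formula there presupposes.

\begin{assumption}\label{asm}
As $N=\sum_iN_i\to\infty$, the following hold.
\begin{enumerate}
\item For each $i$, $\sqrt{N_i}\,(\bar v_i-v_i)\convdist\N(0,\Sigma_i)$.
\item For each $i$, $N_i/N\to\kappa_i>0$.
\item The vectors $\bar v_1,\dots,\bar v_L$ are independent.
\item The matrix $F$ is irreducible.
\end{enumerate}
\end{assumption}

Samples within a window may be correlated. In Ref.~\onlinecite{emus}, $\Sigma_i$ is the integrated autocovariance of the trajectory, but its form plays no role below.

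We use Slutsky's lemma:\cite{vaart} if $X_N\convdist X$ and $\eta_N\to0$ in probability, then $\eta_NX_N\to0$ in probability and $X_N+\eta_N\convdist X$. Since $B$ is defined only for stochastic $\bar F$, limits and derivatives at $v$ are taken within that domain. Appendix~\ref{apdx} checks that this agrees with the convention of Ref.~\onlinecite{emus}.

\begin{theorem}[CLT for EMUS\cite{emus}]\label{thm:clt}
Under Assumption~\ref{asm}, $B$ is differentiable at $v$, with
\begin{equation}\label{eq:derivative}
\frac{\partial B}{\partial v_i}=w_i\,c,\qquad
w_i=\frac{\phi'(R)\,z_i}{z\cdot b},
\end{equation}
and $\sqrt N\,(B(\bar v)-B(v))\convdist\N(0,\sigma^2)$, where
\begin{equation}\label{eq:variance}
\sigma^2=\sum_{i=1}^L\frac1{\kappa_i}
\frac{\partial B}{\partial v_i}^{\!\T}\Sigma_i\frac{\partial B}{\partial v_i}
=\sum_{i=1}^L\frac{w_i^2}{\kappa_i}\,c^\T\Sigma_ic .
\end{equation}
\end{theorem}

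\begin{proof}
As $\bar v\to v$, Lemma~\ref{lem:identity} gives $\bar z\to z$. Hence $\bar z\cdot\bar b\to z\cdot b\ne0$ and $\bar R\to R$, so \eqref{eq:estimator} is well defined for $\bar v$ near $v$. Multiply \eqref{eq:identity} by the slope $s=(\phi(\bar R)-\phi(R))/(\bar R-R)$, read as $\phi'(R)$ when $\bar R=R$. The result is
\begin{equation}\label{eq:Bidentity}
B(\bar v)-B(v)=\sum_i\bar w_i\;c\cdot(\bar v_i-v_i),
\end{equation}
where $\bar w_i=s\bar z_i/(\bar z\cdot\bar b)\to w_i$ as $\bar v\to v$. This proves \eqref{eq:derivative}.

By parts 1 and 2 of the assumption, $\bar v\to v$ in probability. Therefore $\bar w_i\to w_i$ in probability, and \eqref{eq:Bidentity} holds with probability tending to one. Writing $Y_i=\sqrt N\,c\cdot(\bar v_i-v_i)$, we have on that event
\[
\sqrt N\,(B(\bar v)-B(v))=\sum_iw_iY_i+\sum_i(\bar w_i-w_i)Y_i .
\]
The scalars $Y_i$ are independent, and $Y_i\convdist\N(0,c^\T\Sigma_ic/\kappa_i)$. Their characteristic functions multiply, so the first sum converges in distribution to $\N(0,\sigma^2)$. By Slutsky's lemma, the second sum tends to zero in probability and does not affect the limit.
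\end{proof}

\subsection{Interpreting the Asymptotic Variance}

The number $c\cdot\bar v_i$ is the sample mean in window $i$ of the function
\[
h=g_1^*-R\,g_2^*+\sum_{j=1}^Lu_j\psi_j^*,
\]
and $c^\T\Sigma_ic$ is the asymptotic variance of that mean. Thus \eqref{eq:variance} is the familiar variance of stratified sampling with known weights,\cite{cochran} applied to $h$. The whole effect of having to estimate $z$ is carried by the last term of $h$. For the multistate Bennett acceptance ratio, Micaletto\cite{micaletto} gives a related description of the leading error by a single function.

We also note that the proof uses part 1 of Assumption~\ref{asm} only to obtain $\bar v\to v$ in probability and a scalar CLT for $h$ in each window. These weaker conditions therefore suffice.

\subsection{Comparison with Other Proofs}

The proof printed in Ref.~\onlinecite{emus} is brief because its main step is a citation. Written out together with the evaluation of $\sigma^2$, it has the following parts, as does the proof of Dinner {\it et al.}\cite{strat}
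\begin{enumerate}
\item Extend the invariant vector to a differentiable function on an open set of matrices. This is Lemma~3.1 of Ref.~\onlinecite{sharp}, proved in an appendix there.
\item Express the derivative through the group inverse of $I-F$, using Ref.~\onlinecite{golub}.
\item Carry the derivative through the ratio and the logarithm by the chain rule.
\item Apply the delta method to the joint CLT for all $L(L+2)$ sample means.
\end{enumerate}
In our proof, Lemmas~\ref{lem:poisson} and~\ref{lem:identity} and one multiplication by a slope replace the first three parts. Of the fourth, only its underlying Slutsky argument remains, applied to $L$ scalars. Neither the Perron--Frobenius theorem nor the continuity of the eigenvector is quoted.

The most economical alternative that we know is to write the invariant vector through a matrix inverse, for example as $z^\T=\one^\T(I-F+\one\one^\T)^{-1}$. Gavrilopoulos {\it et al.}\cite{calculus} take such an approach for estimated Markov chains. This shortens the first two parts, but showing that the inverse exists already requires the content of Lemma~\ref{lem:poisson}. One must then still differentiate the inverse and carry out the last two parts. Starting from the same lemma, the cancellation \eqref{eq:cancel} handles the eigenvector and the ratio at once and leaves no remainder. The only function to which we apply a rule of calculus is the scalar function $\phi$.

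\section{Conclusions}\label{sec:conclusions}

The EMUS weights satisfy $\bar z\cdot(\bar Fu-u)=0$ for every vector $u$. Any such expression can therefore be added to the error without changing it. When $u$ solves the Poisson equation \eqref{eq:c}, this addition centers the contribution of every window separately. The CLT and its variance then follow as they do for ordinary stratified sampling.

The identity \eqref{eq:identity} holds at every sample size, and it does not depend on how the samples were generated. It may thus also be a convenient starting point for studying coupled windows or adaptive allocation of samples.

\appendix
\section{Conventions for the Partial Derivatives}\label{apdx}

Here, we confirm that \eqref{eq:variance} is the variance stated in Ref.~\onlinecite{emus}. There, the estimator is defined for irreducible $\bar F$, which includes every stochastic matrix near $F$. Its partial derivatives are those of an extension to matrices that need not be stochastic.

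Let $D_i$ be the derivative with respect to $v_i$ of any differentiable extension, and put $d=D_i-w_ic$. Move $v_i$ a short way along the segment toward $p=(e_j,\alpha,\beta)$, leaving the other rows fixed. The matrix stays stochastic, so \eqref{eq:derivative} gives $d\cdot(p-v_i)=0$. Since $j$, $\alpha$, and $\beta$ are arbitrary, $d$ is a multiple of $n=(\one,0,0)$. But $n\cdot(\bar v_i-v_i)=0$ for every sample, so $n^\T\Sigma_in=0$, and hence $\Sigma_in=0$. It follows that $D_i^\T\Sigma_iD_i=w_i^2\,c^\T\Sigma_ic$. Every extension therefore gives the same $\sigma^2$.

To recover the published formulas, subtract a constant from $u$ so that $z\cdot u=0$, and write $M=I-F$. By Lemma~\ref{lem:poisson}, $u=My$ for some $y$. The group inverse $M^\#$ satisfies $M^\#M^2=M$, so
\[
M^\#(a-Rb)=M^\#M^2y=u .
\]
With this $u$, \eqref{eq:derivative} and \eqref{eq:variance} become the expressions for an ensemble average in Lemma~VII.5 of Ref.~\onlinecite{emus} and in the CLT of Ref.~\onlinecite{strat}. For a free energy difference, the derivatives with respect to $F_{ij}$ also agree with that lemma, and
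\[
\frac{\partial B}{\partial a_i}=-\frac{k_BT\,z_i}{z\cdot a},\qquad
\frac{\partial B}{\partial b_i}=\frac{k_BT\,z_i}{z\cdot b}.
\]
The March 2016 preprint lists these two with the signs reversed, a misprint that does not affect its theorem.

\end{document}
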